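# The inverse problem of the geodesic Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geodesic Newton method starts from a Riemannian metric $g$ and a strictly convex function $\phi$, and uses the covariant Hessian $\nabla_g^2\phi$ as a second metric. We ask which second metrics can occur, all data being smooth.

Given $\phi$ and a Riemannian metric $h$, the equation $\nabla_g^2\phi=h$ has a Riemannian solution $g$ near a compact set exactly when $h$ equals the second derivative of $\phi$ at the critical points in that set. If $\phi$ has compact sublevel sets and a single, nondegenerate critical point, we find all global solutions. In that case every descent field with linearization $-I$ at the minimizer is a geodesic Newton field.

Every metric on $\mathbf R^n$ is a Hessian with respect to some complete metric. On any other connected manifold, no complete metric of positive injectivity radius is a Hessian. Finally, every Hadamard metric with pinched negative curvature and bounded derivative of the curvature is the Hessian of a self-concordant barrier, for an incomplete metric $g$ and with constants independent of the dimension.

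**Mathematics Subject Classification:** 90C53, 90C51, 53C21.
**Key words:** geodesic Newton method, Hessian metric, prescribed Hessian, self-concordant barrier.

## 1 Preliminary Discussion

Interior point methods on a manifold work with two metrics. In the barrier algorithm analysed by Udrişte and Bercu [17], a base metric $g$ supplies the geodesics, while the Hessian of the barrier supplies the Newton vector and the stopping test; see also [10], [18]. One attraction of this setting is that $g$ may be chosen [16]. We ask how much that choice can achieve: which Hessian metrics, and which Newton vectors, can it produce?

Two extreme cases have been studied. If $g$ is flat, the Hessian metric is very special. Every surface metric is locally of this type [5], but a generic metric in dimension at least three is not, and the Pontryagin forms must vanish [1]. If an arbitrary connection is allowed, Wang and Ye [19, Proposition 3.2] prescribe the Hessian of any function without critical points. As they point out, such a connection need not come from a metric.

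For Levi-Civita connections, a convexifying metric is known to exist for certain classes of functions, for instance smooth Polyak–Łojasiewicz functions on contractible manifolds [3]. That result does not prescribe the Hessian. The first order problem, of making a descent field into a gradient, is treated in [2], [4]. To our knowledge, the second order equation
$$\nabla_g^2\phi=h,$$
with a Riemannian metric $g$ as the unknown, has not been solved before.

Although this equation is nonlinear in $g$, we show in Section 2 that it splits into two linear transport equations. The first expresses the classical exponential decay of the gradient along the Newton flow [14]. The second is solved by the integral used in converse theorems for contraction metrics [8]. The new point is that the two solutions fit together.

Section 3 solves the equation for a given $\phi$, near compact sets and, for functions with compact sublevel sets and one nondegenerate critical point, globally. Section 4 lets $\phi$ vary and decides which complete metrics of positive injectivity radius are Hessians. Section 5 adds the requirement of self-concordance.

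These are structure theorems and not algorithms. The metric $g$ is built from flows and depends on $\phi$, hence on the barrier parameter when $\phi$ is a logarithmic barrier function. We prescribe the Newton vector, but not the geodesic along which the search is made.

## 2 The Hessian metric and the Newton vector

Throughout, $M$ is a connected manifold without boundary, of dimension $n\ge1$, and all objects are of class $C^\infty$. Metrics are Riemannian, and are complete only when this is stated. We write $i_Z$ for contraction with a vector field $Z$, and $\mathcal L_Z$ for the Lie derivative. The flow $\Phi_t$ of $-Z$ satisfies
$$\partial_t\Phi_t^*P=-\Phi_t^*\mathcal L_ZP=-\mathcal L_Z\Phi_t^*P \tag{1}$$
for every tensor field $P$.

The Hessian of $\phi$ with respect to $g$ is
$$\nabla_g^2\phi=\Big(\frac{\partial^2\phi}{\partial x^i\partial x^j}-\Gamma^l_{ij}\frac{\partial\phi}{\partial x^l}\Big)dx^i\otimes dx^j=\frac12\mathcal L_Xg,\qquad X=\operatorname{grad}_g\phi. \tag{2}$$
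At a critical point it does not depend on $g$, and we denote it by $d^2\phi$.

**Definition 1.** A metric $h$ is a *Hessian metric* if $h=\nabla_g^2\phi$ for some function $\phi$ and some metric $g$, called the *base metric*. For any pair $(\phi,h)$ we put $Y=\operatorname{grad}_h\phi$. The *Newton vector* is $-Y$, and the *Newton decrement* is $\lambda=|Y|_h$.

**Definition 2.** The pair $(\phi,h)$ is *compatible* on a set $K$ if $h=d^2\phi$ at every critical point of $\phi$ in $K$.

Compatibility is necessary for $h=\nabla^2_g\phi$ on $K$. It makes each such critical point $o$ a nondegenerate local minimum, with $Y(o)=0$ and $DY(o)=I$.

**Lemma 3.** *Suppose $\nabla_g^2\phi=h$. Put $X=\operatorname{grad}_g\phi$ and $\psi=\frac12|X|_g^2$. Then*
$$Y\psi=2\psi,\qquad X=\operatorname{grad}_h\psi,\qquad \mathcal L_Xg=2h. \tag{3}$$
*At a critical point of $\phi$ we have $\psi=0$, $d\psi=0$ and $d^2\psi=hg^{-1}h$.*

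*Proof.* We have $d\psi(v)=g(\nabla_vX,X)=h(v,X)$, which is the second equation. Hence $Y\psi=h(Y,X)=d\phi(X)=2\psi$. The third equation is (2). In a chart centred at a critical point, $X=g^{-1}hx+O(|x|^2)$, which gives the last assertion. ∎

The first equation in (3) involves only $\phi$ and $h$, and it is linear in $\psi$. Once $\psi$ is known, the third is linear in $g$. We solve them in this order.

Call a zero $o$ of a vector field $Z$ a *source* if $DZ(o)$ is diagonalizable with positive eigenvalues. Its *basin* is the set of points whose orbit under $-Z$ converges to $o$. We shall use the following standard fact. If $Z$ has finitely many zeros and $Z\phi>0$ elsewhere, then every orbit of $-Z$ that stays in a compact set converges to a zero.

**Lemma 4.** *Let $o$ be a source of $Z$, with eigenvalues larger than $\kappa>0$, and let $\Phi_t$ be the flow of $-Z$. In a suitable chart centred at $o$, every small ball $B$ about $o$ satisfies $\Phi_t(B)\subset B$ for $t\ge0$. On $B$ we have $|\Phi_t(x)|\le e^{-\kappa t}|x|$, and every partial derivative of $\Phi_t$ is $O(e^{-\kappa t})$.*

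*Consequently, if $P$ is a covariant tensor of positive rank, or a function vanishing at $o$, then $\Phi_t^*P$ and all its derivatives are $O(e^{-\kappa t})$, locally uniformly on the basin.*

*Proof.* Choose the chart so that $DZ(o)$ is diagonal. On a small ball, $\langle DZ(x)v,v\rangle\ge\kappa|v|^2$. This gives $|\Phi_t(x)|\le e^{-\kappa t}|x|$ and $|D\Phi_t|\le e^{-\kappa t}$.

A higher derivative $y$ of $\Phi_t$ satisfies $\dot y=-DZ\,y+e$. Each term of $e$ contains at least two derivatives of $\Phi_t$ of lower order. By induction $e=O(e^{-2\kappa t})$, and therefore $y=O(e^{-\kappa t})$.

The last assertion follows from the chain rule, because a compact subset of the basin enters $B$ in finite time. ∎

The next lemma also follows from Sternberg's linearization theorem [15]. We give a direct proof.

**Lemma 5.** *Let $Y(o)=0$ and $DY(o)=I$, and let $q$ be a positive definite form on $T_oM$. On the basin of $o$ there is exactly one function $\psi$ with*
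$$Y\psi=2\psi,\qquad \psi(o)=0,\qquad d\psi(o)=0,\qquad d^2\psi(o)=q.$$
*It is positive away from $o$.*

*Proof.* Let $\Psi_t$ be the flow of $-Y$, and apply Lemma 4 with $\kappa=3/4$. Put $p(x)=\frac12q(x,x)$ and $\rho=Yp-2p$, so that $\rho=O(|x|^3)$.

Since $D^j\rho=O(|x|^{3-j})$ for $j\le3$, the chain rule shows that $\rho\circ\Psi_t$ and all its derivatives are $O(e^{-9t/4})$. Hence
$$\psi=p-\int_0^\infty e^{2t}\rho\circ\Psi_t\,dt$$
is smooth on $B$, and $\psi=p+O(|x|^3)$. By (1) and integration by parts, $Y-2$ maps the integral to $\rho$. Thus $Y\psi=2\psi$.

This equation is equivalent to $\psi=e^{2t}\psi\circ\Psi_t$, which extends $\psi$ to the basin and keeps it positive away from $o$. The difference $\delta$ of two solutions is $O(|x|^3)$, so $\delta=e^{2t}\delta\circ\Psi_t\to0$. ∎

**Lemma 6.** *Let $h$ be a metric on $M$, and let $\psi$ have a nondegenerate minimum $o$ with $\psi(o)=0$. Put $X=\operatorname{grad}_h\psi$, and let $\Phi_t$ be the flow of $-X$. If the basin of $o$ is all of $M$, then*
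$$g=2\int_0^\infty\Phi_t^*h\,dt,\qquad \phi=2\int_0^\infty\psi\circ\Phi_t\,dt \tag{4}$$
*are a smooth metric and a smooth function. They satisfy*
$$X=\operatorname{grad}_g\phi,\qquad \nabla_g^2\phi=h,\qquad |X|_g^2=X\phi=2\psi.$$

*Proof.* The map $DX(o)=h^{-1}d^2\psi$ is self-adjoint and positive with respect to $h$, so $o$ is a source. By Lemma 4 both integrals converge with all their derivatives, and $g$ is clearly positive definite. From (1) we obtain $\mathcal L_Xg=2h$ and $X\phi=2\psi$.

Since $X$ is invariant under its own flow,
$$i_Xg=2\int_0^\infty\Phi_t^*(i_Xh)\,dt=2\int_0^\infty\Phi_t^*d\psi\,dt=d\phi.$$
Thus $X=\operatorname{grad}_g\phi$, and (2) gives $\nabla_g^2\phi=h$. ∎

## 3 Prescribing the Hessian of a given function

We begin with the situation of a barrier function on the interior of a bounded feasible region.

**Theorem 7.** *Let $\phi:M\to\mathbf R$ have compact sublevel sets and exactly one critical point $o$, which is nondegenerate. Normalize $\phi(o)=0$.*

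*1) For every metric $h$ with $h(o)=d^2\phi(o)$, and every inner product $g_o$ on $T_oM$, there is exactly one metric $g$ on $M$ with*
$$\nabla_g^2\phi=h,\qquad g(o)=g_o.$$

*2) If $\lambda^2\ge\phi$ outside a compact set, then $g$ is complete. If $\lambda^2\le c\,\phi$ outside a compact set, where $0<c<1$, then $g$ has finite diameter and is incomplete.*

*Proof.* 1) The sublevel sets are compact and $Y\phi>0$ away from $o$. Hence the basin of $o$ for $Y$ is $M$. Let $\psi$ be given by Lemma 5 with $q=h(o)g_o^{-1}h(o)$, and put $X=\operatorname{grad}_h\psi$. Then
$$X\phi=h(X,Y)=Y\psi=2\psi,$$
which is positive away from $o$. So the basin of $o$ for $X$ is also $M$, and Lemma 6 applies. The function in (4) is our $\phi$, because
$$2\int_0^\infty\psi\circ\Phi_t\,dt=-\int_0^\infty\partial_t(\phi\circ\Phi_t)\,dt=\phi.$$
Therefore $\nabla_g^2\phi=h$. The last assertion of Lemma 3 gives $g(o)=g_o$.

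Let $g'$ be another solution. By Lemmas 3 and 5 it has the same $\psi$, and hence the same $X$. Integrating $\mathcal L_Xg'=2h$ gives
$$g'=\Phi_T^*g'+2\int_0^T\Phi_t^*h\,dt. \tag{5}$$
The first term tends to zero as $T\to\infty$, so $g'=g$.

2) Choose $a>0$ so that the assumed inequality holds on $\{\phi\ge a\}$. On the compact level set $\{\phi=a\}$, the function $\psi$ lies between two positive constants.

Let $\phi(x)\ge a$, and let $T$ be the time at which the orbit $\Psi_t(x)$ of $-Y$ reaches that level. Then $\psi(x)=e^{2T}\psi(\Psi_T(x))$, while $\phi$ decreases along the orbit at the rate $\lambda^2$.

In the first case $\phi(x)\ge ae^T$, so $\psi\le C\phi^2$. Since $|d\phi|_g^2=2\psi$, the differential of $\ln\phi$ is bounded on $\{\phi\ge a\}$. Bounded sets therefore lie in sublevel sets, and $g$ is complete.

In the second case $\phi(x)\le ae^{cT}$, so $\psi\ge C^{-1}\phi^{2/c}$. The $g$-gradient line from $x$ to the level $a$ then has length at most $C'\int_a^\infty s^{-1/c}ds<\infty$. Thus the diameter is finite. Since $\phi$ has no maximum, $M$ is not compact, and so $g$ is incomplete. ∎

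Theorem 7 lists all the metrics for which $\phi$ has positive definite Hessian. The map $g\mapsto(g(o),\nabla_g^2\phi)$ is a bijection from them onto the convex set of pairs $(g_o,h)$ above. It also determines all possible Newton vectors.

**Corollary 8.** *Let $\phi$ be as in Theorem 7. A vector field $N$ is the Newton vector of $\phi$, for some metric $g$ with $\nabla_g^2\phi>0$, if and only if*
$$N(o)=0,\qquad DN(o)=-I,\qquad d\phi(N)<0\ \text{ on }M\setminus\{o\}.$$
*After multiplying $N$ by a suitable positive function, equal to $1$ on any prescribed compact set, we may take $g$ complete.*

*Proof.* Necessity is clear. For sufficiency put $Y=-N$. By Theorem 7 it is enough to find a metric $h$ with $i_Yh=d\phi$ and $h(o)=d^2\phi(o)$. This is a special case of the problem treated in [4], and we include the argument.

In a chart centred at $o$, let $h_0$ be the constant metric $d^2\phi(o)$. Then $\beta=d\phi-i_Yh_0$ is $O(|x|^2)$. The components $Y^1,\dots,Y^n$ are themselves local coordinates. Hence $\beta_j=b_{jkl}Y^kY^l$, with smooth coefficients symmetric in $k,l$. The symmetric tensor
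$$h_{jk}=(h_0)_{jk}+(b_{jkl}+b_{kjl}-b_{ljk})Y^l$$
is positive definite near $o$ and satisfies $i_Yh=d\phi$.

Away from $o$, take any metric $h_1$ and put
$$h=\frac{d\phi\otimes d\phi}{Y\phi}+h_1(\pi\,\cdot,\pi\,\cdot),\qquad \pi v=v-\frac{d\phi(v)}{Y\phi}Y.$$
A partition of unity joins the two solutions.

Finally, $\lambda^2=-d\phi(N)$. A positive factor, equal to $1$ near $o$ and on the prescribed set, makes $\lambda^2\ge\phi$ outside a compact set. Part 2) of Theorem 7 then gives completeness. ∎

In the other direction, the search lines of the classical method cannot be bent without changing its Hessian.

**Corollary 9.** *Let $\phi$ have compact sublevel sets and a positive definite ordinary Hessian on an open convex subset of $\mathbf R^n$. Then $\nabla_g^2\phi$ equals the ordinary Hessian only if $g$ has constant coefficients.*

*Proof.* The constant metric $g(o)$ is a solution with the same value at the minimizer $o$. Apply the uniqueness in Theorem 7. ∎

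We now drop all global assumptions on $\phi$ and work near a compact set. Orbits may leave this set and return, so the integral (4) has to be stopped smoothly. Solving transport equations along orbits that are not trapped is a classical idea [7]. The following weight will also preserve positivity and the relation $i_Xg=d\phi$.

**Lemma 10.** *Let $Z$ be a vector field on an open set $W$, and let $V$ be open with compact closure in $W$. Suppose that $Z$ has finitely many zeros, all of them sources in $V$, and that $Z\phi>0$ elsewhere. Around each zero fix a ball $B\subset V$ as in Lemma 4.*

*Then there are a compactly supported function $\chi$ on $W$, equal to $1$ on $V$, and a smooth function $w:V\times[0,\infty)\to[0,1]$, nonincreasing in $t$, with the following properties. Here $\Phi_t$ is the flow of $-\chi Z$.*

*1) $w(x,0)=1$ and $\partial_tw+Zw=0$.*

*2) If $\Phi_t(x)\in V$, then $\partial_tw(x,t)=0$. If $w(x,t)\ne0$, then $\chi=1$ near $\Phi_t(x)$.*

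*3) Each point of $V$ has a neighbourhood $U$ and a time $T$ such that either $w=0$ on $U\times[T,\infty)$, or $\Phi_t(U)$ lies in one of the balls for all $t\ge T$.*

*Proof.* Choose a compact set $C\subset W$ containing $\overline V$ in its interior, and take $\chi=1$ near $C$. Choose a smooth $\sigma\ge0$ that vanishes on $V$ and equals a large constant near $\partial C$. The speed of the flow is bounded on $C$. We can therefore arrange that, along any orbit starting in $V$, the integral of $\sigma$ exceeds $1$ before the orbit leaves $C$.

Let $\eta$ be smooth and nonincreasing, with $\eta(0)=1$ and $\eta=0$ on $[1,\infty)$. Put
$$w(x,t)=\eta\Big(\int_0^t\sigma(\Phi_s(x))\,ds\Big).$$
The operator $\partial_t+Z$ maps the inner integral to $\sigma(x)$, which is zero on $V$. This proves 1), and 2) is immediate.

If the orbit of $x$ leaves $C$, the inner integral eventually exceeds $1$ on a neighbourhood of $x$. Otherwise the orbit converges to a zero, and a neighbourhood of $x$ enters the corresponding ball. This proves 3). ∎

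**Theorem 11.** *Let $\phi$ be a function, $h$ a metric and $K\subset M$ a compact set. There is a metric $g$ with $\nabla_g^2\phi=h$ on a neighbourhood of $K$ if and only if $(\phi,h)$ is compatible on $K$. The metric $g$ may be taken to be defined and complete on $M$.*

*Proof.* Only sufficiency needs proof. The critical points in $K$ are nondegenerate, so they are isolated and form a finite set $\Sigma$. Choose an open set $W\supset K$ containing no other critical point. Choose open sets $V_1,V_2\supset K$ with compact closures, such that $\overline V_2\subset V_1$ and $\overline V_1\subset W$.

*Step 1: the function $\psi$.* Apply Lemma 10 to $Y$, $W$ and $V_1$, and call the flow $\Psi_t$. On each ball let $\psi_0$ be the function of Lemma 5, with $q=h$. Define
$$\psi=e^{2T}w(\cdot,T)\,\psi_0\circ\Psi_T-\int_0^Te^{2t}\,\partial_tw\,dt.$$
Locally, $T$ is as in property 3), and the first term is read as zero in the first alternative. Increasing $T$ does not change this expression. So $\psi$ is a smooth function on $V_1$, and it equals $\psi_0$ on the balls.

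We have $Yw=-\partial_tw$, and $\partial_tw$ vanishes at $t=0$ and $t=T$. Thus $Y$ doubles the first term. It also doubles the second, because
$$Y\Big(-\int_0^Te^{2t}\partial_tw\,dt\Big)=\int_0^Te^{2t}\partial_t^2w\,dt=-2\int_0^Te^{2t}\partial_tw\,dt.$$
Hence $Y\psi=2\psi$.

Both terms of $\psi$ are nonnegative. If $w(x,T)<1$, the second is positive. If $w(x,T)=1$ and $x\notin\Sigma$, the first is positive. So $\psi>0$ on $V_1\setminus\Sigma$.

*Step 2: the metric.* Put $X=\operatorname{grad}_h\psi$. Then $X\phi=Y\psi=2\psi$, and the zeros of $X$ are sources at the points of $\Sigma$. Apply Lemma 10 to $X$, $V_1$ and $V_2$, obtaining a flow $\Phi_t$ and a new weight $w$. On $V_2$ define
$$g=\int_0^\infty\big(2w\,\Phi_t^*h-\partial_tw\,\Phi_t^*Q\big)\,dt,\qquad Q=\frac{d\phi\otimes d\phi}{2\psi}. \tag{6}$$
By property 2), the values of $Q$ near $\Sigma$ are not used. By property 3) and Lemma 4, the integral converges with all its derivatives. Its first part is positive definite and its second part is positive semidefinite. So $g$ is a metric.

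By (1) and property 1), the operator $\partial_t+\mathcal L_X$ annihilates the integrand. The integrand equals $2h$ at $t=0$ and tends to zero at infinity. Therefore $\mathcal L_Xg=2h$.

Next, $2i_Xh=2d\psi=\mathcal L_Xd\phi$ and $i_XQ=d\phi$. Wherever the integrand is nonzero we have $w\neq0$, so $\chi=1$ near $\Phi_t(x)$. Consequently
$$i_Xg=\int_0^\infty\big(w\,\Phi_t^*\mathcal L_Xd\phi-\partial_tw\,\Phi_t^*d\phi\big)\,dt=-\int_0^\infty\partial_t\big(w\,\Phi_t^*d\phi\big)\,dt=d\phi.$$
Thus $X=\operatorname{grad}_g\phi$, and $\nabla_g^2\phi=h$ on $V_2$.

Finally, a cutoff function joins $g$, outside a smaller neighbourhood of $K$, to any complete metric on $M$. ∎

Two familiar methods are covered by this theorem. For $\phi=\frac12|F|^2$, where $F:M\to\mathbf R^p$ is an immersion, the Gauss–Newton metric $dF^\top dF$ equals $d^2\phi$ at the zeros of $F$. For the Kullback–Leibler loss of a regular, correctly specified statistical model, the Fisher metric equals $d^2\phi$ at the true parameter. On a compact set containing no other critical points, the Gauss–Newton direction and the natural gradient direction are therefore exact geodesic Newton directions.

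**Corollary 12.** *If $M$ is not compact, every metric on $M$ is a Hessian metric on each relatively compact open subset.*

*Proof.* A connected noncompact manifold carries a function without critical points [11]. Apply Theorem 11 to this function. ∎

## 4 Manifolds that carry a Hessian metric

A compact manifold carries no Hessian metric, since $\phi$ would have a maximum. For a noncompact manifold, Corollary 12 shows that any obstruction lies at infinity. On $\mathbf R^n$ there is none.

**Theorem 13.** *Every metric $h$ on $\mathbf R^n$ equals $\nabla_g^2\phi$ for a complete metric $g$ and a function $\phi$ that is $g$-Lipschitz and has compact sublevel sets.*

*Proof.* Put $s(x)=|x|^2$. Choose a bounded smooth function $\alpha$ on $[0,\infty)$ with $\alpha(0)=0$ and $\alpha'>0$, whose derivative is so small that
$$\alpha'(s)\,|\operatorname{grad}_hs|_h^2\le1\quad\text{on }\mathbf R^n.$$
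Let $\psi=\alpha(s)$ and $X=\operatorname{grad}_h\psi$. Then $0<Xs\le1$ away from the origin. So the basin of the origin is $\mathbf R^n$, and Lemma 6 gives $g$ and $\phi$ with $\nabla^2_g\phi=h$.

If $s(x)\ge1$, the orbit of $-X$ from $x$ needs time at least $s(x)-1$ to reach the unit sphere. By (4),
$$\phi(x)\ge2\alpha(1)\,(s(x)-1).$$
Hence the sublevel sets of $\phi$ are compact. Moreover, $|d\phi|_g^2=2\psi$ is bounded. Bounded sets therefore lie in sublevel sets, and $g$ is complete. ∎

Topological restrictions on complete manifolds with convex functions are classical [9]. In barrier methods, however, it is $h$ that is complete on the feasible interior, and not $g$. The next results assume nothing about $g$.

**Lemma 14.** *Suppose that $h=\nabla_g^2\phi$ is complete. Then the flow $\Phi_t$ of $-\operatorname{grad}_g\phi$ exists for all $t\ge0$, and*
$$\operatorname{diam}_h\Phi_t(K)\longrightarrow0\qquad(t\to\infty)$$
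*for every compact set $K$. In particular, $\phi$ has at most one critical point.*

*Proof.* Let $X$ and $\psi$ be as in Lemma 3. Along the flow, $\psi\ge0$ decreases at the rate $|X|_h^2$. Hence
$$\int|X|_h^2(\Phi_t(x))\,dt\le\psi(x). \tag{7}$$
An orbit thus has finite $h$-length in finite time. Since $h$ is complete, it exists for all $t\ge0$.

Fix $x,y$ and put $\delta(t)=d_h(\Phi_t(x),\Phi_t(y))$. Formula (5) holds for $g$, and it gives $2\int_0^\infty\Phi_t^*h\,dt\le g$. Apply this along a curve from $x$ to $y$, parametrized on $[0,1]$ with constant $g$-speed. The Cauchy–Schwarz inequality and an infimum over curves give
$$\int_0^\infty\delta(t)^2dt\le\tfrac12d_g(x,y)^2.$$
The function $\delta$ is locally Lipschitz, and (7) gives $\|\delta'\|_{L^2}\le\sqrt{\psi(x)}+\sqrt{\psi(y)}$. As $\delta$ is square integrable, it tends to zero along some sequence of times. Therefore
$$\delta(t)^2\le2\,\|\delta\|_{L^2(t,\infty)}\|\delta'\|_{L^2}\le\sqrt2\,d_g(x,y)\big(\sqrt{\psi(x)}+\sqrt{\psi(y)}\big).$$
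The first inequality shows that $\delta(t)\to0$. The second shows that the maps $\Phi_t:(K,d_g)\to(M,d_h)$ are uniformly equicontinuous. Covering $K$ by finitely many small balls, we conclude that the diameter of $\Phi_t(K)$ tends to zero.

Two distinct critical points would both be fixed by the flow, which is now impossible. ∎

We use the Brown–Stallings theorem [12, Lemma 3]: if every compact subset of $M$ lies in an open set diffeomorphic to $\mathbf R^n$, then $M$ is diffeomorphic to $\mathbf R^n$.

**Theorem 15.** *1) A complete metric of positive injectivity radius on $M$ is a Hessian metric if and only if $M$ is diffeomorphic to $\mathbf R^n$.*

*2) The manifold $M$ carries some complete Hessian metric if and only if it is diffeomorphic to a product $N\times\mathbf R$.*

*Proof.* 1) Sufficiency is Theorem 13. Conversely, let $K$ be compact. By Lemma 14, some $\Phi_T(K)$ lies in a geodesic ball $B$ diffeomorphic to $\mathbf R^n$.

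Cut off $X$ outside a neighbourhood of the compact set $\bigcup_{t\le T}\Phi_t(K)$. The resulting flow gives a diffeomorphism of $M$ that carries $K$ into $B$. The preimage of $B$ contains $K$, and the Brown–Stallings theorem applies.

2) Let $h=\nabla_g^2\phi$ be complete. Suppose first that $\phi$ has a critical point $o$. Then $\Phi_t(K\cup\{o\})$ eventually lies in a coordinate ball about $o$, and the preceding argument shows that $M$ is diffeomorphic to $\mathbf R^n$.

Suppose now that $X$ has no zero. An orbit of $-X$ cannot have a limit point, because each passage near that point would add a fixed amount to the integral (7). So each orbit tends to infinity. By Lemma 14 and the completeness of $h$, every compact $K$ has a time $T$ with $\Phi_t(K)\cap K=\emptyset$ for $t\ge T$.

Thus all orbit segments with both ends in $K$ have duration at most $T$ and lie in one compact set. Multiply $X$ by a positive function to make it complete. Its flow is then a free and proper action of $\mathbf R$. Hence $M$ is a principal $\mathbf R$-bundle over a manifold $N$, and such a bundle is trivial.

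Conversely, let $h_N$ be a complete metric on $N$. On $N\times\mathbf R$ put
$$g=2e^{-r}dr^2+2e^rh_N,\qquad\phi=2r.$$
Then $\operatorname{grad}_g\phi=e^r\partial_r$, and (2) gives $\nabla_g^2\phi=dr^2+e^{2r}h_N$, which is complete. ∎

For example, the flat cylinder $S^1\times\mathbf R$ is a Hessian metric on every bounded part, but not globally. The hyperbolic cusp on the same manifold is a Hessian metric globally. So the assumption on the injectivity radius in part 1) cannot be removed.

## 5 Self-concordant barriers with a prescribed Hessian metric

The complexity analysis of barrier methods needs a bound on the third derivative.

**Definition 16.** Let $h=\nabla_g^2\phi$ be positive definite. The function $\phi$ is *fully $k$-self-concordant* if
$$|\nabla_g^3\phi(v,w,z)|\le2k\,|v|_h|w|_h|z|_h$$
for all tangent vectors $v,w,z$ at the same point. It is *$k$-self-concordant along geodesics* if this holds for $v=w=z$. In either case we call $\phi$ a *barrier* if its sublevel sets are compact and $\lambda$ is bounded.

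Up to the normalization of $k$, the second notion is the one in [17], and the first is the stronger notion of [10].

The Hessian geometry of Euclidean barriers was studied in [13]. Negative curvature of the base metric is known to obstruct good barriers [6]. We show that pinched negative curvature of the Hessian metric is no obstacle.

In this section $D$ and $R$ are the Levi-Civita connection and the curvature tensor of $h$. Tensor norms are suprema over $h$-unit vectors.

**Theorem 17.** *Let $(M,h)$ be complete and simply connected, with $n\ge2$, sectional curvature in $[-b^2,-1]$, and $|DR|\le L$. Let $r$ be the distance from a point $o$, and put*
$$\phi=4\ln\cosh(r/2).$$
*There is a metric $g$ of finite diameter on $M$ for which $\nabla_g^2\phi=h$ and $\phi$ is a fully $k$-self-concordant barrier with $\lambda^2\le4$. The constant $k$ depends only on $b$ and $L$.*

*Proof.* Below, $C$ denotes constants depending only on $b$ and $L$. By polarization, $|R|\le C$.

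Put $u=\cosh r$, $X=\operatorname{grad}_hu$, $A=DX$ and $H=D^2u$. Then $|X|^2=u^2-1$, and the Hessian comparison theorem gives
$$u\,h\le H\le bu\,h.$$
Apply Lemma 6 to $\psi=u-1$. The function in (4) is radial, vanishes at $o$, and satisfies $\phi'(r)\sinh r=2(\cosh r-1)$. Hence $\phi'(r)=2\tanh(r/2)$. It is therefore the stated function, and $\lambda\le2$. By Theorem 7, $g$ has finite diameter.

*Step 1: the flow and the size of $g$.* Fix $x$ and put $\tau(t)=\int_0^tu(\Phi_s(x))\,ds$. The field $J=d\Phi_t(v)$ satisfies $D_tJ=-AJ$. Also, $u$ decreases along the flow at the rate $u^2-1\le u^2$. Hence
$$e^{-b\tau}|v|\le|d\Phi_t(v)|\le e^{-\tau}|v|,\qquad e^{-\tau}u(x)\le u(\Phi_t(x))\le u(x). \tag{8}$$
Substituting $dt=d\tau/u(\Phi_t(x))$ in (4), we obtain
$$\frac{h}{bu}\le g\le\frac{2h}{u}. \tag{9}$$

*Step 2: the third derivative of $u$.* Differentiating $|X|^2=u^2-1$ gives $H(X,\cdot)=u\,du$. Differentiating again and using the Ricci identity gives
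$$D_XH=-h(A\cdot,A\cdot)+uH+du\otimes du-R_X,$$
where $R_X(v,z)=h(R(v,X)X,z)$.

Put $T(w,v,z)=(D_wH)(v,z)$. Differentiate the last equation in the direction $w$, and commute derivatives once more. The result is
$$(D_XT)(w,v,z)+T(Aw,v,z)+T(w,Av,z)+T(w,v,Az)=(uT+E)(w,v,z),$$
where
$$E(w,\cdot,\cdot)=du(w)\,H+D_w(du\otimes du)-D_wR_X-R(w,X)\cdot H.$$
In the last term the curvature operator acts on the tensor $H$. Since $|X|\le u$ and $|H|\le bu$, we have $|E|\le Cu^2$.

The left side above is $\mathcal L_XT$. At the point $x$ we therefore have $\partial_t(e^\tau\Phi_t^*T)=-e^\tau\Phi_t^*E$. By (8), $e^\tau\Phi_t^*T\to0$, and so
$$|T(x)|\le C\int_0^\infty e^{-2\tau}u(\Phi_t(x))\,d\tau\le Cu(x). \tag{10}$$

*Step 3: the derivative of $g$.* The Lie derivative of the connection $D$ along $X$ is the tensor
$$\Lambda(v,w)=D^2_{v,w}X+R(X,v)w.$$
By (10), $|\Lambda|\le Cu$. Since $D(\mathcal L_Xg)=2Dh=0$, commuting $\mathcal L_X$ with $D$ gives
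$$(\mathcal L_XDg)(v,w,z)=-g(\Lambda(v,w),z)-g(w,\Lambda(v,z)).$$
By (9), the norm of this tensor is at most $C$. Moreover, $Dg=\int_0^\infty\Phi_t^*(\mathcal L_XDg)\,dt$, by (1) and Lemma 4. Using (8), we find
$$|Dg(x)|\le\frac C{u(x)}\int_0^\infty e^{-3\tau}e^{\tau}d\tau\le\frac C{u(x)}. \tag{11}$$

*Step 4: self-concordance.* Let $\nabla$ be the Levi-Civita connection of $g$, and put $\Gamma=\nabla-D$. Then
$$2g(\Gamma(v,w),z)=(D_vg)(w,z)+(D_wg)(v,z)-(D_zg)(v,w).$$
Take $z=\Gamma(v,w)$. The lower bound in (9), together with (11), gives $|\Gamma|\le k$ for a constant $k=k(b,L)$. Finally,
$$\nabla_g^3\phi(v,w,z)=(\nabla_vh)(w,z)=-h(\Gamma(v,w),z)-h(w,\Gamma(v,z)),$$
which has the required bound. ∎

The metric $g$ in Theorem 17 is incomplete, as is the interior of a bounded feasible region. We do not claim that it extends to a larger manifold.

The theorem applies to the complex hyperbolic plane. Its first Pontryagin form is nonzero, so by [1] it is not even locally the Hessian geometry of a Euclidean barrier.

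Some assumption on $h$ is needed in Theorem 17, as our last result shows.

**Proposition 18.** *Let $h=\nabla_g^2\phi$, where $\phi$ is $k$-self-concordant along geodesics, $k>0$, and $\lambda^2\le\theta$. Let $\Omega$ be a relatively compact open set containing no critical point. Then every $x\in\Omega$ satisfies*
$$d_h(x,\partial\Omega)\le k\sqrt\theta\,\operatorname{diam}_h\partial\Omega+\frac1k.$$

*Proof.* The extreme values of $\phi$ on $\overline\Omega$ are attained on $\partial\Omega$. So the oscillation of $\phi$ on $\overline\Omega$ is at most $\sqrt\theta\operatorname{diam}_h\partial\Omega$.

Take a nonconstant $g$-geodesic $\gamma$ from $x$ with $(\phi\circ\gamma)'(0)\ge0$. Since $\phi\circ\gamma$ is strictly convex, $\gamma$ must reach $\partial\Omega$. Its $h$-speed $s$ satisfies $s^2=(\phi\circ\gamma)''$ and $|s'|\le ks^2$.

Let $\ell$ be the $h$-arclength, and put $p=d\phi/d\ell\ge0$. Then
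$$\frac{dp}{d\ell}=1-\frac{p\,s'}{s^2}\ge1-kp.$$
Hence $p\ge(1-e^{-k\ell})/k$, and $\phi$ increases by at least $\ell/k-1/k^2$ over the length $\ell$. Comparison with the oscillation proves the claim. ∎

For $n\ge2$, attach to Euclidean space infinitely many disjoint cap-ended cylinders of unit radius and unbounded lengths, using identical necks. This gives a complete metric on $\mathbf R^n$ with bounded curvature and positive injectivity radius. By Theorem 13, it is a Hessian metric with a complete base. By Lemma 14, at most one cylinder can contain a critical point, so Proposition 18 shows that it is not the Hessian metric of any self-concordant barrier.
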